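# Learning from Aggregate Responses: The Exact Price of Aggregation for Arbitrary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In aggregate learning, the learner sees the features of $n$ samples but only the average response in each of $m$ disjoint bags. Precise risk formulas are known for particular loss functions, when the features are Gaussian and the bags ignore the data. We determine the worst-case cost of aggregation when the features are arbitrary and both the bags and the estimator are chosen optimally.

For any prescribed bag sizes, every linear statistic of the responses can be estimated without bias, as accurately as if the individual responses had been released with white noise of variance $\mathrm{RSS}/(m-1-\mathrm{df})$. Here RSS and df are the residual sum of squares and the degrees of freedom of any linear smoother chosen in advance. No data model is assumed. For least squares with $d$ parameters, the loss is at most $m/(m-d+1)$ times the optimum, even when $m=d$.

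In the proportional regime we compute the exact minimax risk, over all feature matrices and all adaptive procedures. Gaussian features are least favorable, and on them a rescaled interpolation between the bag-level and instance-level losses is optimal. We also give polynomial-time constructions and a label differential privacy guarantee.

## 1 Introduction

Responses such as test results or purchases are often more sensitive than the features that accompany them. Pooled medical testing and privacy-preserving advertising interfaces therefore report responses only for groups of individuals. The designer of such a system must decide how to form the groups and how to learn from the reports, and would like to know how much accuracy is lost when both decisions are made well.

Formally, let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$, and let $y\in\mathbb R^n$ collect the responses. A *bagging* is a partition of $[n]$ into bags $B_1,\dots,B_m$ of prescribed sizes. The main case is that every bag has size $k=n/m$. The learner receives $X$ and the bag averages $\bar y_a$. Equivalently, it receives $Sy$, where $S_{ai}=\mathbf 1_{\{i\in B_a\}}/\sqrt{|B_a|}$. The matrix $P=S^\top S$ projects onto the vectors that are constant on each bag.

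For linear models with bags of size $k$, two losses are standard.

- **Bag-level loss:** $\mathcal L_{\rm bag}(\theta)=\frac1n\|P(y-X\theta)\|^2$ compares average predictions with average responses.
- **Instance-level loss:** $\mathcal L_{\rm ins}(\theta)=\frac1n\|Py-X\theta\|^2$ compares each prediction with the average response of its bag.

Javanmard, Chen, Mirrokni, Badanidiyuru and Fu [1] proposed minimizing $(1-\rho)\mathcal L_{\rm bag}+\rho\mathcal L_{\rm ins}$. This gives the *interpolating estimator*
$$
\widehat\theta_{\rm int}=\big(X^\top(\rho I+(1-\rho)P)X\big)^{-1}X^\top Py. \tag{1}
$$
They computed its limiting bias and variance for isotropic Gaussian features, a correctly specified model and data-independent bags.

That analysis does not say whether other estimators or other bags would do better, or what survives for other data. Something must change: for some feature matrices, random bags do not even identify the model until $m$ is of order $d^2$ (Section 3.1). We show that with well-chosen bags, no feature matrix is harder than a Gaussian one.

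### 1.1 Summary of contributions and organization of the paper

$(i)$ We bound the cost of aggregation in finite samples, for every response vector and every choice of bag sizes. Theorem 2.3 covers every linear statistic, including overparametrized ridge and kernel regression. Theorem 2.4 gives a sharper constant for least squares.

$(ii)$ In the regime $n/d\to\psi$ we find the exact minimax risk over feature matrices, adaptive bag constructions and estimators (Theorem 2.6). This includes the case of fewer bags than parameters. The value is $\rho+(1-\rho)\alpha_*$, where $\rho=1/(1+\psi\,\mathrm{SNR})$ and $\alpha_*$ is the fixed point in the bias formula of [1].

$(iii)$ For the ordinary bag-level loss we give deterministic bags with guarantees on the risk and on the whole information matrix (Theorem 2.7). Theorem 2.8 shows that these constants, and that of Theorem 2.4, are asymptotically optimal. Proposition 2.9 addresses computation.

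$(iv)$ Section 3 constructs pseudo-responses that can be used with any model. Section 4 treats label differential privacy. All proofs are in the appendices.

### 1.2 Related work

**Random bags.** For i.i.d. data in random bags, Busa-Fekete et al. [2] construct unbiased surrogate labels, and Li et al. [3] obtain fast rates. Busa-Fekete et al. [4] find the dependence on $k$ for bounded squared loss, up to logarithmic factors. These results allow nonlinear classes. They require boundedness and do not identify constants.

**Designed bags.** Chen et al. [5] group samples that share feature values. Javanmard, Fahrbach and Mirrokni [6] design bags for the instance-level loss by sorting predicted responses. Their risk bounds assume the true ordering or an approximation to it, which is side information that our procedures do not receive. Agarwal et al. [7] bound the bag-level risk through the condition number of the bag centroids. Our bounds involve no condition number, leverage bound or logarithmic factor.

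**Volume sampling.** Several ideas come from the problem of selecting *individual* rows. Ratios of elementary symmetric polynomials govern volume sampling [8, 9], which also yields unbiased least squares estimates [10]. Row-selection counterparts of the constants in Theorem 2.7 appear in [11] and [12, 13]. Worst-case responses are studied in [14, 15]. These methods read individual responses and discard the other samples. A bagging must use each sample exactly once, with equal weights within a bag.

**Other related works.** Marcus, Spielman and Srivastava [16] discovered that random permutations imitate random rotations at the level of determinants. Hall, Puder and Sawin [17] explained this by the irreducibility of exterior powers, and Cohen [18] made it algorithmic. Lemmas 2.1 and F.1 adapt their arguments to bags. To our knowledge, the application to aggregate learning, the unbiased reconstruction of Lemma 2.2 and the resulting minimax theory are new.

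## 2 Main results

Fix $2\le m<n$ and positive bag sizes summing to $n$. The sizes need not be equal unless we say so.

Upper bounds use *linear schemes*. A linear scheme is a finitely supported distribution over pairs consisting of a bagging and a matrix $A$. It is chosen without access to $y$, and it outputs $ASy$.

Lower bounds apply to general *procedures*. A procedure queries disjoint bags of size at least $k$, one at a time. Each bag may depend on $X$, on random bits and on earlier aggregate responses. A procedure may leave samples unused and may output any measurable estimator.

### 2.1 Intuition: well-chosen bags act as additive white noise

Every bagging reveals the mean of $y$, so only the centered vector $y_0\in\mathbf 1^\perp$ is in question. Put $N=n-1$ and $q=m-1$, and identify $\mathbf 1^\perp$ with $\mathbb R^N$. The restriction of $P$ to $\mathbf 1^\perp$ is $P_0=C^\top C$, where $C\in\mathbb R^{q\times N}$ has orthonormal rows. The aggregate responses reveal $Cy_0$.

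Write $\Lambda^jY$ for the matrix of $j\times j$ minors of $Y$. Its trace $e_j(Y)$ is the $j$-th elementary symmetric polynomial of the eigenvalues of $Y$. Set $\kappa_j=e_j/e_{j-1}$. We apply $e_j$ and $\kappa_j$ both to matrices and to lists of eigenvalues.

**Lemma 2.1.** *For a uniformly random bagging and $0\le j\le q$,*
$$
\mathbb E\,\Lambda^jP_0=a_jI,\qquad a_j=\binom qj\Big/\binom Nj .
$$
*In particular, $\mathbb E\det(CRC^\top)=e_q(R)/\binom Nq$ for every $R\in\mathbb R^{N\times N}$.*

This is the identity that a uniformly random $q$-dimensional subspace satisfies. To exploit it, regard $R$ as a guess for the covariance of $y_0$, and favor baggings whose aggregates have large generalized variance.

**Lemma 2.2.** *Let $R\succ0$ have eigenvalues $r=(r_1,\dots,r_N)$. Draw a bagging with probability proportional to $\det(CRC^\top)$, and set*
$$
D=RC^\top(CRC^\top)^{-1}C,\qquad T=(\mathbb ED)^{-1}D .
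$$
*Then $\mathbb ET=I$. The matrix $K(R):=\mathbb E[(T-I)R(T-I)^\top]$ is diagonal in the eigenbasis of $R$, with entries*
$$
K_i=\kappa_q(r_{-i})\in[\kappa_{q+1}(R),\ \kappa_q(R)],
$$
*where $r_{-i}$ omits $r_i$.*

Thus $Ty_0$ is an unbiased reconstruction of the individual responses from the aggregates. Under the guess $R$, its error variance in *every* direction lies between the same two numbers. A minimax argument then removes the need for a correct guess.

### 2.2 Arbitrary features and responses

A *smoother* is a matrix $G\in\mathbb R^{n\times n}$ with $G\mathbf 1=\mathbf 1$. It may depend on the features in any way. Examples are least squares, ridge regression and kernel ridge regression with an unpenalized intercept, as well as nearest-neighbor averaging. We write $\mathrm{df}=\|G\|_F^2$ for its degrees of freedom.

**Theorem 2.3.** *Let $G$ be a smoother with $\mathrm{df}<m-1$, and let $L$ be any matrix with $n$ columns. There is a linear scheme whose output $\widehat z$ satisfies, for every $y\in\mathbb R^n$,*
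$$
\mathbb E\,\widehat z=Ly,\qquad
\mathbb E\|\widehat z-Ly\|^2\le\|L\|_F^2\;\frac{\|y-Gy\|^2}{m-1-\mathrm{df}} . \tag{2}
$$

The right side is the error that results from adding independent noise of variance $\|y-Gy\|^2/(m-1-\mathrm{df})$ to each response. When $\mathrm{df}\ll m$, this variance is about $k$ times the mean squared residual. Taking $L=G$ gives
$$
\mathbb E\|y-\widehat z\|^2\le\frac{m-1}{m-1-\mathrm{df}}\,\|y-Gy\|^2 . \tag{3}
$$
So the number of bags needs to exceed only the degrees of freedom, whatever the number of parameters.

From now on $X$ has rank $d$. Let $U=X(X^\top X)^{-1/2}$ and $H=UU^\top$. Let $\theta_{\rm LS}$ be the least squares estimator from individual responses, and put $\mathrm{RSS}=\|y-Hy\|^2$. We say that $X$ *has an intercept* if $H\mathbf 1=\mathbf 1$. Define
$$
c_*=\frac{n-m}{(m-d+1)(n-d)} .
$$

**Theorem 2.4.** *Let $X$ have an intercept, let $2\le d\le m$, and let $\Sigma\succ0$. There is a linear scheme such that, for every $y\in\mathbb R^n$,*
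$$
\mathbb E\,\widehat\theta=\theta_{\rm LS},\qquad
\mathbb E\|\widehat\theta-\theta_{\rm LS}\|_\Sigma^2\le c_*\operatorname{tr}\!\big(\Sigma(X^\top X)^{-1}\big)\,\mathrm{RSS}. \tag{4}
$$
*For $\Sigma=X^\top X$ the trace can be replaced by $d-1$, and then*
$$
\mathbb E\|y-X\widehat\theta\|^2\le\big(1+(d-1)c_*\big)\mathrm{RSS}\le\frac m{m-d+1}\,\mathrm{RSS}. \tag{5}
$$

Here $\|v\|_\Sigma^2=v^\top\Sigma v$. By unbiasedness, every $\theta_0$ satisfies
$$
\mathbb E\|\widehat\theta-\theta_0\|_\Sigma^2=\|\theta_{\rm LS}-\theta_0\|_\Sigma^2+\mathbb E\|\widehat\theta-\theta_{\rm LS}\|_\Sigma^2 .
$$
If $\Sigma$ is the second moment matrix of a test point, (4) therefore bounds the extra prediction risk caused by aggregation. This holds under misspecification, dependence and covariate shift.

### 2.3 Linear models: the exact minimax risk

Now let $y=X\theta_0+w$ with $w\sim N(0,\sigma^2I_n)$ and $\sigma>0$. We use the asymptotic regime of [1].

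**Assumption 2.5 (Asymptotic setting).** The bag size $k\ge2$ and the noise level $\sigma$ are fixed, $n=mk$, and $n/d\to\psi\in(1,\infty)$.

To compare arbitrary feature matrices, we need a loss that does not depend on the parametrization. We therefore measure prediction error at the design points, whereas [1] uses $\|\widehat\theta-\theta_0\|^2$. Define
$$
\mathsf R(X)=\inf_{\text{procedures}}\ \sup_{\|X\theta_0\|^2\le n}\ \frac1n\,\mathbb E\|X(\widehat\theta-\theta_0)\|^2 .
$$
With this normalization, $\mathrm{SNR}=1/\sigma^2$.

**Theorem 2.6.** *Under Assumption 2.5, put $\rho=\sigma^2/(\sigma^2+\psi)$. Let $\alpha_*$ be the unique solution in $(0,1)$ of*
$$
\rho+\frac{\psi}{k(1-\alpha_*)}-1=\frac{\psi}{k\alpha_*}\,\rho(k-1), \tag{6}
$$
*and set $V=\rho+(1-\rho)\alpha_*$.*

- ***Worst-case features:*** *$\sup_X\mathsf R(X)\to V$, where the supremum is over all $n\times d$ matrices of rank $d$. Linear schemes with bags of size exactly $k$ attain this value.*
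- ***Gaussian features:*** *If $X$ has i.i.d. $N(0,1)$ entries, then $\mathsf R(X)\to V$ in probability. For any fixed bags of size $k$ and any unit vector $\theta_0$, the risk of $(1-\rho)\widehat\theta_{\rm int}$, averaged over $X$, converges to $V$.*

The next result concerns the ordinary bag-level estimator $\widehat\theta_{\rm bag}$, whose covariance is $\sigma^2(X^\top PX)^{-1}$. Define
$$
\lambda_\pm(\mu,\delta)=\Big(\sqrt{\mu(1-\delta)}\pm\sqrt{\delta(1-\mu)}\Big)^2 .
$$

**Theorem 2.7.** *Let $X$ have an intercept and let $2\le d\le m$.*

*(a) For every $\Sigma\succ0$, some bagging satisfies*
$$
\operatorname{tr}\!\big(\Sigma(X^\top PX)^{-1}\big)\le\frac{n-d+1}{m-d+1}\operatorname{tr}\!\big(\Sigma(X^\top X)^{-1}\big).
$$

*(b) Some bagging satisfies $X^\top PX\succeq\lambda X^\top X$, where $\lambda=\lambda_-\big(\tfrac{m-1}{n-1},\tfrac{d-1}{n-1}\big)$.*

For $d<m$, part (b) says that $X\widehat\theta_{\rm bag}$ has covariance at most $(\sigma^2/\lambda)I_n$. If $\sigma$ is known, adding independent Gaussian noise turns it into an exact sample from $N(X\theta_0,(\sigma^2/\lambda)I_n)$. Any estimator or test for individual responses can then be run with its usual guarantee at noise variance $\sigma^2/\lambda$.

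Let $c(X)$ be the infimum of all $c$ for which some procedure has $\mathbb E\|X(\widehat\theta-\theta_{\rm LS})\|^2\le c\,\mathrm{RSS}$ for every $y$. Theorem 2.4 gives $c(X)\le(d-1)c_*$.

**Theorem 2.8.** *(a) For all $n=mk$ and $2\le d\le m$, some $X$ with an intercept has*
$$
c(X)\ge\Big(1-\frac{d-1}m\Big)(d-1)c_* .
$$

*(b) Under Assumption 2.5 with $\psi>k$, there is a sequence of matrices $X$ with an intercept for which $c(X)=(1-o(1))(d-1)c_*$. On this sequence, uniformly over all baggings with $m$ bags, the matrix $J=U^\top PU$ satisfies*
$$
\operatorname{tr}J^{-1}\ge(1-o(1))\,d\,\frac{n-d+1}{m-d+1},\qquad
\lambda_{\min}(J)\le\lambda_-(1/k,1/\psi)+o(1).
$$

We set $\operatorname{tr}J^{-1}=\infty$ when $J$ is singular. The constant $(d-1)c_*$ is thus asymptotically exact when $d=o(m)$, for any $k$, and also in the proportional regime. In the latter regime both parts of Theorem 2.7 are optimal as well.

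**Proposition 2.9.** *Count real arithmetic operations, comparisons and eigendecompositions.*

*(a) A bagging as in Theorem 2.7(a) can be found in time polynomial in $n$.*

*(b) In Theorem 2.4 put $L=\Sigma^{1/2}(X^\top X)^{-1}X^\top$. In either of Theorems 2.3 and 2.4, normalize $L$ to have at most $n$ rows and $\|L\|_F=1$, and write the error bound as $y^\top Qy$. For $\eta\in(0,1)$, one can compute in time polynomial in $n$, $\|Q\|$ and $1/\eta$ a linear scheme such that, for all $y$,*
$$
\mathbb E\|\widehat z-Ly\|^2\le y^\top Qy+\eta\|y\|^2,\qquad\|\mathbb E\widehat z-Ly\|^2\le\eta\|y\|^2 .
$$

## 3 Discussion

### 3.1 Role of the loss and role of the bags

Theorem 2.6 settles the choice of loss for Gaussian features. Nothing is gained asymptotically by leaving the rescaled interpolating family. The optimal weight $\rho=1/(1+\psi\,\mathrm{SNR})$ does not depend on the bag size.

For Gaussian features and $\psi>k$, the bag-level variance found in [1] is $\sigma^2/(\psi/k-1)$, compared with $\sigma^2/(\psi-1)$ for individual responses. Their ratio $k(\psi-1)/(\psi-k)$ is the limit of the factor in Theorem 2.7(a). It is therefore achievable for every feature matrix.

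This requires bags that depend on the features. Let $X^\circ$ have columns $\mathbf 1,\mathbf e_1,\dots,\mathbf e_{d-1}$, where the $\mathbf e_i$ are standard basis vectors. This design models $d-1$ rare categories. If two of the first $d-1$ samples share a bag, the model is not identifiable. Uniformly random bags of size $k\ge2$ avoid this with probability
$$
\prod_{i=1}^{d-2}\frac{n-ik}{n-i}\le\exp\Big(-\frac{(d-1)(d-2)}{4m}\Big).
$$
So random bagging needs on the order of $d^2$ bags here, whereas Theorem 2.4 applies as soon as $m\ge d$.

### 3.2 Pseudo-responses for arbitrary models

The scheme in Theorem 2.3 depends on the statistic $L$. This dependence disappears if every sample may belong to two bags.

**Corollary 3.1.** *Let all bags have size $k$, and let $G$ be a smoother with $\mathrm{df}<m-1$. From the aggregate responses of two random baggings one can compute $\widehat y\in\mathbb R^n$ such that, for every $y$,*
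$$
\mathbb E\,\widehat y=y,\qquad\operatorname{Cov}(\widehat y)\preceq\frac{2\|y-Gy\|^2}{m-1-\mathrm{df}}\,I_n .
$$

For any two fixed prediction vectors $f,f'$, from any model, the difference $\|\widehat y-f\|^2-\|\widehat y-f'\|^2$ is then unbiased for its individual-level counterpart. Its variance is at most $8\|f-f'\|^2\|y-Gy\|^2/(m-1-\mathrm{df})$.

A linear scheme with one bagging cannot achieve this. On $X^\circ$, suppose that it is unbiased and $\operatorname{Cov}(\widehat y)\preceq c\,\mathrm{RSS}\cdot I$. For $i<d$ it must return $\widehat y=\mathbf e_i$ whenever $y=\mathbf e_i$, so these $d-1$ samples lie in distinct bags. Some other sample $j$ shares a bag with one of them with probability at least $(d-1)(k-1)/n$. On that event, the input $y=\mathbf e_j$ gives $\widehat y_j=0$. Hence $c\ge(d-1)/(2m)$, which loses a factor of order $d$ when $m\ge2d$.

## 4 Differentially private aggregate learning

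A mechanism is *$\varepsilon$-label DP* if changing one response changes the probability of any output event by a factor of at most $e^\varepsilon$. Suppose that the responses lie in an interval of length $\Delta$ and that all bags have size $k$. Following [1], add independent $\mathrm{Laplace}(\Delta/(k\varepsilon))$ noise to each bag average. Our bags are disjoint and do not depend on $y$, so this release is $\varepsilon$-label DP.

**Corollary 4.1.** *Apply the scheme of Theorem 2.4, with $\Sigma=X^\top X$, to the noisy averages. The resulting estimator is unbiased for $\theta_{\rm LS}$, and*
$$
\mathbb E\|X(\widehat\theta-\theta_{\rm LS})\|^2\le(d-1)c_*\,\mathrm{RSS}+\frac{2\Delta^2d}{\varepsilon^2}\cdot\frac m{m-d+1} .
$$
*On $X^\circ$, every linear scheme with $ASX^\circ=I$ almost surely incurs error at least $2\Delta^2(d-1)/\varepsilon^2$ from the privacy noise, for every $k$.*

For least squares with singleton bags, the privacy term equals $2\Delta^2d/\varepsilon^2$. So when $d\ll m$, aggregation leaves this term essentially unchanged. In the worst case, it cannot substantially reduce it for linear schemes that are exact on noiseless data. This is consistent with the advantage of large bags reported in [1]. That advantage concerns the biased estimators with $\rho>0$, in a normalization under which their bias vanishes.

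## 5 Conclusion

We determined the worst-case price of aggregation for linear regression and obtained a finite-sample guarantee for every linear statistic. With well-chosen bags, every feature matrix does asymptotically at least as well as a Gaussian one. On Gaussian features, neither adaptivity nor nonlinear estimation improves on the rescaled interpolating estimator.

The optimality statements are worst-case over features, and clustered features can be much easier. Our algorithms are polynomial but not designed for large datasets. Fast constructions and exact constants for other losses remain open.

## A Proof of Lemmas 2.1 and 2.2

We use the following facts about the symmetric group on $n$ letters [19, Proposition 3.12 and Lecture 4]. The representations $\Lambda^j(\mathbf 1^\perp)$, $0\le j\le n-1$, are absolutely irreducible and pairwise non-isomorphic. For $n\ge4$, the symmetric matrices with zero diagonal and zero row sums form an irreducible representation of dimension $n(n-3)/2$.

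### A.1 Proof of Lemma 2.1

A uniform bagging is a uniform permutation of a fixed bagging. Hence $\mathbb E\Lambda^jP_0$ commutes with the action of permutations on $\Lambda^j(\mathbf 1^\perp)$, and it is scalar by Schur's lemma. Its trace is $e_j(P_0)=\binom qj$, which identifies the scalar. The second claim follows from $\det(CRC^\top)=e_q(RP_0)=\operatorname{tr}(\Lambda^qR\,\Lambda^qP_0)$. $\square$

### A.2 Proof of Lemma 2.2

Work in an eigenbasis of $R$. The gradient of $\det(CRC^\top)$ with respect to $R$ is $\det(CRC^\top)\,C^\top(CRC^\top)^{-1}C$. The gradient of $e_q(R)$ is $\operatorname{diag}(e_{q-1}(r_{-i}))$. Differentiating the identity of Lemma 2.1 therefore gives, under the weighted distribution,
$$
\Gamma:=\mathbb ED=\operatorname{diag}(\pi_i),\qquad
\pi_i=\frac{r_ie_{q-1}(r_{-i})}{e_q(r)}=\frac{r_i}{r_i+\kappa_q(r_{-i})}>0. \tag{7}
$$
The last equality uses the recursion $e_j(r)=e_j(r_{-i})+r_ie_{j-1}(r_{-i})$. Since $DRD^\top=DR$ and $\mathbb ET=I$,
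$$
K(R)=\Gamma^{-1}(\Gamma R)\Gamma^{-1}-R=\operatorname{diag}(r_i/\pi_i-r_i)=\operatorname{diag}(\kappa_q(r_{-i})).
$$

By Newton's inequalities, $\kappa_j$ is nonincreasing in $j$. For $j\ge2$, the recursion shows that $\kappa_j(r)$ is a weighted average of $\kappa_j(r_{-i})$ and $\kappa_{j-1}(r_{-i})$, where $\kappa_N(r_{-i})=0$. Also $\kappa_1(r_{-i})\le\kappa_1(r)$. Thus
$$
\kappa_{j+1}(r)\le\kappa_j(r_{-i})\le\kappa_j(r),\qquad1\le j\le N-1. \tag{8}
$$
The case $j=q$ completes the proof. $\square$

## B Proof of Theorems 2.3 and 2.4

The contribution of the mean of $y$ to $Ly$ is known exactly. It remains to estimate $L_0y_0$, where $L_0$ is the restriction of $L$ to $\mathbf 1^\perp$. Call a finitely supported distribution over pairs $(C,A)$ *unbiased* if $\mathbb E[AC]=L_0$. Its mean squared error at $y_0$ is $y_0^\top My_0$, where
$$
M=\mathbb E\big[(AC-L_0)^\top(AC-L_0)\big].
$$
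For each $R\succ0$, Lemma 2.2 provides an unbiased scheme with $AC=L_0T$ and
$$
\operatorname{tr}(RM)=\operatorname{tr}\big(L_0K(R)L_0^\top\big). \tag{9}
$$

The next two lemmas, like the other intermediate lemmas, are proved in Appendix G.

**Lemma B.1.** *Let $Q_0\succeq0$. Suppose that for every $R\succ0$, the infimum of $\operatorname{tr}(RM)$ over unbiased schemes is at most $\operatorname{tr}(RQ_0)$. Then some unbiased scheme has $M\preceq Q_0$.*

**Lemma B.2.** *Let $R\succ0$.*

*(a) If $q\ge2$, then every $G_0\in\mathbb R^{N\times N}$ satisfies*
$$
(q-1-\|G_0\|_F^2)\,\kappa_q(R)\le\operatorname{tr}\big((I-G_0)R(I-G_0)^\top\big).
$$

*(b) If $H_0$ is an orthogonal projection of rank $d-1\le q$, then $\kappa_{q+1}(R)\le c_*\operatorname{tr}((I-H_0)R)$.*

### B.1 General smoothers

Let $G_0$ be the compression of $G$ to $\mathbf 1^\perp$. Since $G\mathbf 1=\mathbf 1$, we have
$$
\|G_0\|_F^2\le\mathrm{df}-1,\qquad\|(I-G_0)y_0\|\le\|y-Gy\| .
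$$
Also $q>\mathrm{df}\ge1$. Put
$$
Q_0=\frac{\|L_0\|_F^2}{m-1-\mathrm{df}}\,(I-G_0)^\top(I-G_0).
$$
By Lemma 2.2, the quantity (9) is at most $\|L_0\|_F^2\,\kappa_q(R)$. By Lemma B.2(a), this is at most $\operatorname{tr}(RQ_0)$. Lemma B.1 now proves Theorem 2.3. $\square$

### B.2 Least squares

Take $L=\Sigma^{1/2}(X^\top X)^{-1}X^\top$ and $\widehat\theta=\Sigma^{-1/2}\widehat z$. Let $H_0$ be the restriction of $H$ to $\mathbf 1^\perp$. Then $L_0=L_0H_0$ and $\|L_0\|_F^2\le\operatorname{tr}(\Sigma(X^\top X)^{-1})$. When $\Sigma=X^\top X$, we have $\|L_0\|_F^2=d-1$. It suffices to verify the hypothesis of Lemma B.1 for $Q_0=c_*\|L_0\|_F^2(I-H_0)$.

Given $R\succ0$, use the scheme of Lemma 2.2 for $R_t=R+tH_0$, where $t$ is large. Let $r_i$, $\pi_i$ and $K_i$ refer to $R_t$, and put $\bar\kappa=c_*\operatorname{tr}((I-H_0)R)$. By (7) and Lemma B.2(b),
$$
\pi_iK_i=\frac{r_ie_q(r_{-i})}{e_q(r)}\le\kappa_{q+1}(R_t)\le\bar\kappa .
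$$
Since $1/\pi_i=1+K_i/r_i$, this says that $K_i\le\bar\kappa(1+K_i/r_i)$. Substitute this inequality into itself, and use $K_i\le\kappa_1(R_t)=\operatorname{tr}R_t$. We obtain
$$
K(R_t)\preceq\bar\kappa I+\bar\kappa^2R_t^{-1}+\bar\kappa^2(\operatorname{tr}R_t)\,R_t^{-2}.
$$
The identity $tR_t^{-1}H_0=I-R_t^{-1}R$ gives $\|R_t^{-1}H_0\|\le(1+\|R\|\|R^{-1}\|)/t$. As $\operatorname{tr}R_t=O(t)$, it follows that $H_0K(R_t)H_0\preceq(\bar\kappa+O(1/t))H_0$. Hence
$$
\operatorname{tr}(RM)\le\operatorname{tr}(R_tM)=\operatorname{tr}\big(L_0K(R_t)L_0^\top\big)\le\operatorname{tr}(RQ_0)+O(1/t). \tag{10}
$$
Letting $t\to\infty$ and applying Lemma B.1 proves (4). Inequality (5) follows from Pythagoras' theorem and $n-m\le n-d$. $\square$

## C Proof of Theorems 2.6 and 2.8

Put $\mu=1/k$ and $\delta=1/\psi$. We use the following classical result [20, 21]. Let $\bar P$ be a fixed projection of rank $m$, and let $U$ be uniform among $n\times d$ matrices with orthonormal columns. The expected spectral distribution of $U^\top\bar PU$ converges to the Wachter law $\mathcal W$.

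This law has density $\sqrt{(\lambda_+-x)(x-\lambda_-)}/(2\pi\delta x(1-x))$ on $[\lambda_-,\lambda_+]$, where $\lambda_\pm=\lambda_\pm(\mu,\delta)$. It has atoms of mass $(1-\mu/\delta)_+$ at $0$ and $(\mu+\delta-1)_+/\delta$ at $1$. Its Stieltjes transform can be stated as follows: for $\gamma>0$, the number $\tau(\gamma)=\int\frac x{\gamma+x}\,d\mathcal W(x)$ is the unique root in $(0,1)$ of
$$
(1-\tau)(\mu-\delta\tau)=\gamma\tau(1-\delta\tau). \tag{11}
$$

For a family of disjoint bags, let $P$ project onto the span of their indicators, and let $J=U^\top PU$. A procedure queries at most $m$ bags.

**Lemma C.1.** *Let $y=Ua+w$, where $a\sim N(0,(\sigma^2/\gamma)I_d)$ and $w\sim N(0,\sigma^2I_n)$ are independent. Condition on the random bits and the observations of any procedure, and let $J$ correspond to the bags it queried. Then $a$ has conditional covariance $\sigma^2(\gamma I+J)^{-1}$. The conditional covariance of $U^\top y$ is at least $\sigma^2((\gamma I+J)^{-1}-I)$.*

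**Lemma C.2.** *For each family of at most $m$ disjoint bags, fix a rank-$m$ projection $\bar P\succeq P$. Let $X$ have i.i.d. $N(0,1)$ entries. Under Assumption 2.5, every Lipschitz function $\varphi:[0,1]\to\mathbb R$ satisfies*
$$
\max_{\bar P}\Big|\frac1d\operatorname{tr}\varphi(U^\top\bar PU)-\int\varphi\,d\mathcal W\Big|\to0\quad\text{in probability}.
$$
*The same holds if the first column of $X$ is replaced by $\mathbf 1$.*

Since $J\preceq U^\top\bar PU$, the lemma implies that for each $\gamma>0$,
$$
\min_J\frac1d\operatorname{tr}(\gamma I+J)^{-1}\ge\frac{1-\tau(\gamma)}\gamma-o_p(1). \tag{12}
$$

### C.1 Identifying the value

Put $\gamma_*=\sigma^2/\psi=\rho/(1-\rho)$ and $r=\psi+\sigma^2$. By monotonicity, there is a unique $\kappa>0$ such that
$$
\delta h_1+(1-\delta)h_2=\mu,\qquad\text{where }h_1=\frac r{r+\kappa},\quad h_2=\frac{\sigma^2}{\sigma^2+\kappa}. \tag{13}
$$

In terms of $\alpha=1-h_1\in(0,1)$, equation (13) reads
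$$
(1-\alpha)\big(\rho+\delta(1-\rho)\alpha\big)=\mu\big(\rho+(1-\rho)\alpha\big).
$$
This is (6), multiplied by $\delta\alpha(1-\alpha)$ and rearranged. So $\alpha_*$ is unique and equals $1-h_1$.

Next put $\tau_*=\psi/(r+\kappa)$. Then $h_1=(1+\gamma_*)\tau_*$ and $h_2=\gamma_*\tau_*/(1-\tau_*)$, and (13) becomes (11). Therefore
$$
\tau(\gamma_*)=\tau_*=(1-\rho)(1-\alpha_*)=1-V. \tag{14}
$$

### C.2 Upper bound in Theorem 2.6

Fix any $X$. Let $E_1=\mathbf 1\mathbf 1^\top/n$, and let $H'$ project onto the span of the centered columns of $X$. Its rank is $d-1$ or $d$. Apply Theorem 2.3 with
$$
L=U^\top,\qquad G=E_1+h_1H'+h_2(I-E_1-H').
$$
By (13),
$$
\frac{m-1-\mathrm{df}}n\to b:=\delta h_1(1-h_1)+(1-\delta)h_2(1-h_2)>0 .
$$
The vector $X\theta_0$ lies in the range of $E_1+H'$. So, uniformly over $X$ and over $\|X\theta_0\|^2\le n$,
$$
\frac1n\mathbb E\|y-Gy\|^2\le\delta r(1-h_1)^2+(1-\delta)\sigma^2(1-h_2)^2+o(1)=\kappa b+o(1).
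$$
The equality uses $r(1-h_1)=\kappa h_1$ and $\sigma^2(1-h_2)=\kappa h_2$.

Thus $\widehat z$ is unbiased for $U^\top X\theta_0$, with total variance at most $d(\sigma^2+\kappa+o(1))$. The estimator defined by $X\widehat\theta=\tau_*U\widehat z$ has risk at most
$$
(1-\tau_*)^2+\tau_*^2\,\frac{\sigma^2+\kappa}\psi+o(1)=1-\tau_*+o(1)=V+o(1).
$$

### C.3 Gaussian features

Fix $\gamma>\gamma_*$, and draw $X\theta_0=Ua$ from the prior of Lemma C.1. We may assume that $\|X\widehat\theta\|^2\le n$, since projecting onto this ball cannot increase the loss on the parameter set.

We have $\mathbb E\|a\|^2/n\to\gamma_*/\gamma<1$. By chi-square concentration, the event $\|a\|^2>n$ contributes $o(1)$ to the prior-averaged risk. Lemma C.1 and (12) give
$$
\mathsf R(X)\ge\sigma^2\delta\,\frac{1-\tau(\gamma)}\gamma-o_p(1).
$$
As $\gamma\downarrow\gamma_*=\sigma^2\delta$, the main term tends to $V$ by (14). Together with Section C.2, this proves both limits for $\mathsf R$.

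It remains to analyze $(1-\rho)\widehat\theta_{\rm int}$. Put $a=(X^\top X)^{1/2}\theta_0$. By (1), its error in these coordinates is
$$
(\gamma_*I+J)^{-1}(U^\top Pw-\gamma_*a).
$$
For Gaussian $X$ and fixed bags, $J$ is independent of $a$, and its law is invariant under orthogonal conjugation. Also $\mathbb E\|a\|^2=n$. The risk is therefore
$$
\frac1n\,\mathbb E\operatorname{tr}\Big[\Big(\gamma_*^2\frac nd\,I+\sigma^2J\Big)(\gamma_*I+J)^{-2}\Big].
$$
Since $\gamma_*^2\psi=\sigma^2\gamma_*$, this converges to $\gamma_*\int(\gamma_*+x)^{-1}d\mathcal W(x)=V$. Theorem 2.6 is proved. $\square$

### C.4 Proof of Theorem 2.8

Average the inequality that defines $c(X)$ over the prior of Lemma C.1, with $\sigma=1$. Since $\mathbb E\,\mathrm{RSS}=n-d$, every $\gamma>0$ satisfies
$$
(n-d)\,c(X)\ge\min_J\operatorname{tr}(\gamma I+J)^{-1}-d. \tag{15}
$$

For (a), take $X^\circ$ and use an orthonormal basis of its column space that begins with $\mathbf e_1,\dots,\mathbf e_{d-1}$. Bags have size at least $k$, so $J_{ii}\le1/k$ for $i<d$. Also $J_{dd}\le1$. We have $\operatorname{tr}(\gamma I+J)^{-1}\ge\sum_i(\gamma+J_{ii})^{-1}$. Letting $\gamma\to0$ in (15) gives
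$$
c(X^\circ)\ge\frac{(d-1)(k-1)}{n-d}=\Big(1-\frac{d-1}m\Big)(d-1)c_* .
$$

For (b), apply a diagonal argument to Lemma C.2, over a countable dense set of functions $\varphi$. This yields deterministic matrices with an intercept for which the convergence holds for all continuous $\varphi$.

Since $\mu>\delta$, equation (11) shows that $\tau(\gamma)\to1$ and $(1-\tau(\gamma))/\gamma\to(1-\delta)/(\mu-\delta)$ as $\gamma\to0$. This is also the limit of $(n-d+1)/(m-d+1)$, so (12) proves the trace bound. By (15),
$$
\liminf c(X)\ge\frac\delta{1-\delta}\cdot\frac{1-\mu}{\mu-\delta}=\lim\,(d-1)c_* .
$$
Finally, $\mathcal W$ gives positive mass to every neighborhood of $\lambda_-$. Hence $\lambda_{\min}(J)\le\lambda_{\min}(U^\top\bar PU)\le\lambda_-+o(1)$, uniformly over baggings. $\square$

## D Proof of Theorem 2.7

Expectations in this section are over a uniform bagging.

### D.1 The trace bound

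Put $Y=X\Sigma^{-1}X^\top$. When $X^\top PX$ is invertible,
$$
\operatorname{tr}\big(\Sigma(X^\top PX)^{-1}\big)=e_{d-1}(YP)/e_d(YP).
$$
The same identity holds with $P=I$.

By Lemma 2.1, $\mathbb E\Lambda^jP$ acts as $a_j$ on $\Lambda^j(\mathbf 1^\perp)$ and as $a_{j-1}$ on $\mathbf 1\wedge\Lambda^{j-1}(\mathbf 1^\perp)$, where $a_{q+1}=0$. Because $X$ has an intercept, the range of $\Lambda^dY$ lies in the second space. The sequence $a_j$ is nonincreasing, so
$$
\mathbb E\,e_d(YP)=a_{d-1}e_d(Y)>0,\qquad\mathbb E\,e_{d-1}(YP)\le a_{d-2}e_{d-1}(Y).
$$
Both random variables are nonnegative. Hence some bagging with $e_d(YP)>0$ has $e_{d-1}(YP)/e_d(YP)$ at most the ratio of the expectations. The claim follows from $a_{d-2}/a_{d-1}=(n-d+1)/(m-d+1)$. $\square$

### D.2 The spectral bound

Put $p=d-1$. The matrix $J$ has eigenvalue $1$ in the direction of the intercept. Applying Lemma 2.1 to the remaining $p$ directions gives $\mathbb E\det(zI-J)=(z-1)g(z)$, where
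$$
g(z)=\sum_{j=0}^p(-1)^j\binom pj a_j\,z^{p-j}=\frac{p!}{N!}\,\frac{d^{N-p}}{dz^{N-p}}\big[(z-1)^qz^{N-q}\big].
$$
By Rolle's theorem, all roots of $g$ lie in $[0,1]$.

**Lemma D.1.** *The smallest root $z_*$ of $g$ is at least $\lambda_-(q/N,p/N)$.*

We use Theorems 3.3 and 3.4 and Lemma 3.5 of [16], in the following form. Let $Y_1,Y_2$ be symmetric, and let $\Pi$ be a uniform permutation matrix. Then $\mathbb E\det(xI-Y_1-\Pi Y_2\Pi^\top)$ is real-rooted. For each $j$, there is a $\Pi$ for which the $j$-th largest eigenvalue of $Y_1+\Pi Y_2\Pi^\top$ is at most the $j$-th largest root of this polynomial.

Write $H+P=[U,\ S^\top][U,\ S^\top]^\top$. Reversing the factors and taking a Schur complement gives
$$
\det(xI-H-P)=x^{n-m-d}(x-1)^{m-d}\det\big((x-1)^2I-J\big),
$$
where a negative power of $x$ cancels zero roots. So the $(m+1)$-th largest eigenvalue of $H+P$ is $1-\sqrt{\lambda_{\min}(J)}$. Likewise, the $(m+1)$-th largest root of the expected characteristic polynomial is $1-\sqrt{z_*}$. The cited result gives a bagging with $\lambda_{\min}(J)\ge z_*$. $\square$

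## E Proof of the corollaries

### E.1 Proof of Corollary 3.1

Let $\widehat z$ be the estimator in (3). Draw a second bagging uniformly and independently, with projection $P'$. With $E_1=\mathbf 1\mathbf 1^\top/n$, set
$$
\widehat y=\widehat z+\Big(E_1+\frac Nq(P'-E_1)\Big)(y-\widehat z).
$$
This applies a correction of the type used in [2] to the residuals. We have $\widehat y-y=Y(y-\widehat z)$, where $Y=\frac Nq(P'-E_1)-(I-E_1)$. Lemma 2.1 gives $\mathbb EY=0$, so $\widehat y$ is unbiased.

The matrix $Y$ is symmetric and has zero row sums. Its diagonal vanishes because the bags have equal size. Thus $Y$ lies in the irreducible representation of dimension $n(n-3)/2$, and by Schur's lemma its covariance is scalar there. Also $\|Y\|_F^2=N(N-q)/q$. For all vectors $u,v$, using $m\ge3$,
$$
\mathbb E(v^\top Yu)^2\le\frac{2(n-1)(n-m)}{n(n-3)(m-1)}\|u\|^2\|v\|^2\le\frac2{m-1}\|u\|^2\|v\|^2 .
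$$
Take $u=y-\widehat z$ and apply (3). $\square$

### E.2 Proof of Corollary 4.1

The noise added to $Sy$ has mean zero and covariance $2\Delta^2I/(k\varepsilon^2)$. It increases the error by $2\Delta^2\,\mathbb E\|XA\|_F^2/(k\varepsilon^2)$.

We have $\|XA\|_F=\|XAS\|_F$ and $\mathbb E[XAS]=H$. Summing the bound of Theorem 2.4 over $y=\mathbf e_1,\dots,\mathbf e_n$ gives
$$
\mathbb E\|XA\|_F^2\le d+(d-1)(n-d)c_*\le\frac{dn}{m-d+1},
$$
which proves the upper bound.

For the lower bound, exactness gives $X^\circ AS\mathbf e_i=\mathbf e_i$ for $i<d$. So these samples lie in distinct bags, and the corresponding $d-1$ columns of $X^\circ A$ each have squared norm $k$. $\square$

## F Proof of Proposition 2.9

**Lemma F.1.** *For any $Y\in\mathbb R^{n\times n}$ and any $j$ and $\ell$, the expectation of $e_j(YP)$ under a uniform bagging, conditional on the bags of samples $1,\dots,\ell$, can be computed in polynomial time.*

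By the method of conditional expectations, we can therefore find a bagging at which a given linear combination of polynomially many such quantities is at most its mean.

For (a), assign the samples one at a time. At each step, minimize the ratio of the conditional expectations of $e_{d-1}(YP)$ and $e_d(YP)$ from Section D.1, among choices with positive denominator. This ratio never increases.

For (b), take $Q_0$ from Appendix B. For a pair $(C,A)$ define
$$
E=AC-L_0,\qquad\mathbf M=\begin{pmatrix}E^\top E-Q_0&E^\top\\E&0\end{pmatrix}.
$$
Fix $\nu\in(0,1)$. Below, "polynomial" refers to $n$, $\|Q\|$ and $1/\nu$.

**Responding to one weight matrix.** Let $Z_0\succeq0$ have trace one. Let $Z=Z_0+\nu I$ have upper left block $R$ and lower left block $\Omega$. We show how to find $(C,A)$ with $\operatorname{tr}(Z\mathbf M)\le\nu$.

With $\widetilde L=L_0-\Omega R^{-1}$, completing the square gives
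$$
\operatorname{tr}(Z\mathbf M)=\|(AC-\widetilde L)R^{1/2}\|_F^2+\text{const}.
$$
For fixed $C$, the minimum is attained at $AC=\widetilde LD$, with $D$ as in Lemma 2.2. Its value is
$$
f(C)=\text{const}'-\partial_s\log\det\big(C(R+sR\widetilde L^\top\widetilde LR)C^\top\big)\big|_{s=0}.
$$

In the setting of Theorem 2.3, the mean of $f$ under the weights $\det(CRC^\top)$ is at most zero. This follows by comparison with the unbiased choice $AC=L_0T$, for which the term linear in $E$ has mean zero and Section B.1 applies. By interpolation in $s$, the function $\det(CRC^\top)(f(C)-\nu)$ is a linear combination of the quantities in Lemma F.1. So we can find $C$ with $f(C)\le\nu$.

In the setting of Theorem 2.4, first replace the block $R$ by $R+tH_0$. This can only increase $\operatorname{tr}(Z\mathbf M)$, because $Q_0H_0=0$. By (10), a polynomially large $t$ makes the mean of $f$ at most $\nu$, and the same argument applies.

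In both cases $\operatorname{tr}\mathbf M\ge-\operatorname{tr}Q_0$, so $\operatorname{tr}(Z_0\mathbf M)\le\nu_1:=\nu(1+\operatorname{tr}Q_0)$. Moreover,
$$
\nu\|E\|_F^2\le\operatorname{tr}(ERE^\top)\le\nu+\operatorname{tr}(RQ_0)+2\|\Omega\|_F\|E\|_F .
$$
Hence $\|\mathbf M-\nu_1I\|_F\le\omega$ for a polynomial bound $\omega$.

**Combining the responses.** We use Blackwell's approachability argument [23]. Start with $Y_0=0$. In round $j$, take $Z_0$ proportional to the positive part $(Y_{j-1})_+$, or arbitrary if that part is zero. Find $\mathbf M_j$ as above, and put $Y_j=Y_{j-1}+\mathbf M_j-\nu_1I$.

The norm $\|Y_+\|_F$ is the distance from $Y$ to the negative semidefinite cone. Therefore
$$
\|(Y_j)_+\|_F^2\le\|(Y_{j-1})_++\mathbf M_j-\nu_1I\|_F^2\le\|(Y_{j-1})_+\|_F^2+\omega^2 .
$$
After $\lceil\omega^2/\nu_1^2\rceil$ rounds, the uniform mixture of the pairs found satisfies $\mathbb E\mathbf M\preceq2\nu_1I$.

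The upper left block gives $M\preceq Q_0+2\nu_1I$. Testing against the vector $(y_0,\ (\mathbb EE)y_0/(2\nu_1))$ gives $\|(\mathbb EE)y_0\|^2\le2\nu_1(2\nu_1+\|Q_0\|)\|y_0\|^2$. A polynomially small $\nu$ completes the proof. $\square$

## G Proof of intermediate lemmas

### G.1 Proof of Lemma B.1

Let $\mathcal M$ be the set of symmetric matrices $Y$ such that $Y\succeq M$ for some unbiased scheme. It is nonempty, and mixing schemes shows that it is convex.

It is also closed. Averaging the matrices $A$ that are used with the same bagging preserves unbiasedness and does not increase $M$. So a scheme can be described by one probability $p_C$ and one matrix $A_C$ for each of the finitely many baggings.

Along a sequence of schemes with bounded $M$, the matrices $\sqrt{p_C}A_C$ are bounded. Pass to a subsequence on which they and the $p_C$ converge. If $p_C\to0$, then $p_CA_C\to0$. Discarding these baggings therefore preserves unbiasedness in the limit, and it can only decrease $M$. This proves closedness.

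Suppose that $Q_0\notin\mathcal M$. Strict separation gives a symmetric $R$ with $\operatorname{tr}(RQ_0)<\inf_{Y\in\mathcal M}\operatorname{tr}(RY)$. Since $\mathcal M$ is closed under adding positive semidefinite matrices, $R\succeq0$. Every $Y\in\mathcal M$ has nonnegative trace, so the strict inequality persists after adding a small multiple of $I$ to $R$. This contradicts the hypothesis. $\square$

### G.2 Proof of Lemma B.2

(a) Put $\kappa=\kappa_q(r)$. Euler's identity for $e_{q-1}$ and (8) give
$$
q-1=\sum_i\frac{r_ie_{q-2}(r_{-i})}{e_{q-1}(r)}=\sum_i\frac{r_i}{r_i+\kappa_{q-1}(r_{-i})}\le\sum_i\frac{r_i}{r_i+\kappa}.
$$
Let $u_1,\dots,u_N$ be orthonormal eigenvectors of $R$. Then
$$
\frac{\kappa r_i}{r_i+\kappa}=\min_{g\in\mathbb R}\big[r_i(1-g)^2+\kappa g^2\big]\le r_i\|(I-G_0)u_i\|^2+\kappa\|G_0u_i\|^2,
$$
as is seen by taking $g=u_i^\top G_0u_i$. Summing over $i$ proves the claim.

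(b) The argument follows [9]. Delete the $d-1$ largest eigenvalues of $R$, leaving a list $r'$ of length $n-d$. Repeated use of (8) gives $\kappa_{q+1}(r)\le\kappa_j(r')$, where $j=m-d+1$. By Newton's inequalities,
$$
\kappa_j(r')\le\frac{n-d-j+1}j\cdot\frac{e_1(r')}{n-d}=c_*\,e_1(r').
$$
Finally, $e_1(r')\le\operatorname{tr}((I-H_0)R)$ by Ky Fan's principle. $\square$

### G.3 Proof of Lemma C.1

Fix the random bits. The event that the procedure queries a given sequence of bags and then stops is determined by the averages over those bags. So the posterior is the same as if these bags had been fixed in advance. The observation is $SUa+Sw$ with $SS^\top=I$, which gives posterior precision $(\gamma I+J)/\sigma^2$.

Next, $a=U^\top y/(1+\gamma)+\xi$, where $\xi\sim N(0,\sigma^2I/(1+\gamma))$ is independent of $y$ and of the random bits. The conditional covariance of $U^\top y$ is therefore
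$$
\sigma^2(1+\gamma)^2\big[(\gamma I+J)^{-1}-(1+\gamma)^{-1}I\big].
$$
The bracket is positive semidefinite and dominates $(\gamma I+J)^{-1}-I$. $\square$

### G.4 Proof of Lemma C.2

The matrix $U$ is distributed as the first $d$ columns of a uniform element of $SO(n)$. By the Hoffman–Wielandt inequality, $d^{-1}\operatorname{tr}\varphi(U^\top\bar PU)$ is Lipschitz in the Frobenius norm, with constant $2\operatorname{Lip}(\varphi)/\sqrt d$.

An $\ell$-Lipschitz function on $SO(n)$ deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2/\ell^2}$, where $c>0$ is absolute [22, Chapter 5]. For fixed $t$, this is $e^{-\Omega(nd)}$ here. There are at most $(m+1)^n=e^{o(nd)}$ families of bags, and the mean is the same for all of them. A union bound and Wachter's theorem prove the first claim.

After one column is replaced, the old and new column spaces share a subspace of dimension $d-1$. By Cauchy interlacing, the normalized trace changes by $O((\|\varphi\|_\infty+\operatorname{Lip}(\varphi))/d)$, uniformly in $\bar P$. $\square$

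### G.5 Proof of Lemma D.1

We use the standard barrier argument, as in [12]. Let $f$ be real-rooted of degree at least two, with roots $z_i>b$. Suppose that $\sum_i\zeta/(z_i-b)\le1$ for some $\zeta>0$. We claim that $f'$ satisfies the same conditions with $b$ replaced by $b+\zeta$.

Each term of the sum is less than one. So all roots of $f$, and hence all roots $z_j'$ of $f'$, exceed $b+\zeta$. Put $s_i=\zeta/(z_i-b-\zeta)$, so that $\sum_is_i/(1+s_i)\le1$. The Cauchy–Schwarz inequality gives $(\sum_is_i)^2\le\sum_is_i(1+s_i)$. Therefore
$$
\sum_j\frac\zeta{z_j'-b-\zeta}=-\zeta\,\frac{f''(b+\zeta)}{f'(b+\zeta)}=\frac{(\sum_is_i)^2-\sum_is_i^2}{\sum_is_i}\le1,
$$
which proves the claim.

In this proof put $\mu=q/N$ and $\delta=p/N$. The lemma is trivial if $\delta=\mu$, so assume $\delta<\mu$. Start from $f=(z-1)^qz^{N-q}$, with $b=-\beta<0$ and $\zeta=\beta(1+\beta)/(N(\beta+1-\mu))$. After $N-p$ differentiations,
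$$
z_*\ge-\beta+\frac{(1-\delta)\beta(1+\beta)}{\beta+1-\mu}.
$$
The choice $\beta=\sqrt{(1-\delta)\mu(1-\mu)/\delta}-(1-\mu)$ is positive, and it makes the right side equal to $\lambda_-(\mu,\delta)$. $\square$

### G.6 Proof of Lemma F.1

Assume $\ell<n-1$, since otherwise the bagging is determined. Let $P_*$ be the projection of any bagging that extends the given assignment. Conditionally, $P=\Pi P_*\Pi^\top$, where $\Pi$ uniformly permutes the unassigned samples.

Let $W$ be the space of zero-sum vectors supported on these samples, and put $F=W^\perp$. The matrices $\Pi$ fix $F$ pointwise. In orthonormal bases of $F$ and $W$,
$$
\Lambda^j\mathbb R^n=\bigoplus_i\Lambda^{j-i}F\otimes\Lambda^iW .
$$
For a matrix $Y$, let $Y_{h,i}$ be the matrix on $\Lambda^hF$ whose $(\mathcal I,\mathcal I')$ entry is $\sum_{|\mathcal T|=i}\det Y_{\mathcal I\cup\mathcal T,\,\mathcal I'\cup\mathcal T}$. Here $\mathcal T$ ranges over sets of basis indices of $W$. By Schur's lemma and the facts in Appendix A,
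$$
\mathbb E\,e_j(YP)=\sum_i\binom{\dim W}i^{-1}\operatorname{tr}\big(Y_{j-i,i}\,(P_*)_{j-i,i}\big).
$$

Put $Y(s)=Y_{FF}-sY_{FW}(I+sY_{WW})^{-1}Y_{WF}$. The Schur complement formula gives
$$
\sum_is^i\,Y_{h,i}=\det(I+sY_{WW})\,\Lambda^hY(s).
$$
Hence $\operatorname{tr}(Y_{h,i}(P_*)_{h,i})$ is the coefficient of $s^it^i$ in
$$
\det(I+sY_{WW})\,\det\big(I+t(P_*)_{WW}\big)\,e_h\big(Y(s)P_*(t)\big).
$$
This is a polynomial of degree at most $n$ in each variable. It can be evaluated in polynomial time wherever the two inverses exist, so interpolation yields its coefficients. $\square$
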